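# Statistical linear estimation when the weight matrix is unknown, with an application to reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pires and Szepesvári (2012) showed that a linear system observed in noise can be solved, in a known weighted norm, about as accurately as its coefficients are observed. In value function estimation the weight is the inverse of a feature covariance matrix, which is unknown. We determine the cost of not knowing it when nothing is assumed about its eigenvalues. In the on-policy case with discount factor $\gamma$, the best leading constant in an oracle inequality rises from $1$ to exactly $1/\sqrt{1-\gamma^2}$. With $d\ge3$ features, $n$ samples and a bounded solution, the minimax projected Bellman error is of order $\min\{\sqrt{d/((1-\gamma)n)},\,n^{-1/4}\}$. In the off-policy case there is a sharp threshold on the distribution shift, beyond which no estimator converges uniformly, even for consistent systems. The optimal constant is attained, with a fast rate, by a closed-form estimator that regularizes LSTD with the square root of the empirical covariance.

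## 1. Introduction

Let $A$ be a real $d\times d$ matrix, let $b\in\mathbb R^d$, and let $C$ be positive definite. Writing $\|v\|_M^2=v^\top Mv$, we measure the quality of $\theta\in\mathbb R^d$ by

$$\mathcal L(\theta)\doteq\|A\theta-b\|_{C^{-1}}.$$

Pires and Szepesvári (2012) studied how to make such a loss small from noisy coefficients $\hat A,\hat b$ when the weight matrix is given. We ask what remains possible when $C$, too, is seen only through an estimate $\hat C$.

The question arises in their main application. In reinforcement learning, $\mathcal L$ is the projected Bellman error and $C$ is the second moment matrix of the features. For known $C$ they obtain an oracle inequality with leading constant one, both on-policy and off-policy. For unknown $C$ they substitute a fixed weight $M$. The leading constant then becomes the square root of the condition number of $M^{1/2}CM^{1/2}$, and the remainder is divided by the square root of its least eigenvalue. Both factors can be arbitrarily large.

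One might expect that estimating $C$ removes them. However, a state too rare to appear in the sample can dominate a small eigenvalue of $C$, and so decide whether one of the equations counts in the loss at all. An estimator must therefore do well under every weight compatible with the data. We show that this has a price, and we compute it.

### 1.1. Goals

We look for inequalities that hold with high probability and have the form

$$\mathcal L(\hat\theta)\le\inf_\theta\big\{\alpha'\,\mathcal L(\theta)+\varepsilon_n(1+\|\theta\|)\big\},\tag{1}$$

where neither $\alpha'$ nor $\varepsilon_n$ depends on $C$. Following Pires and Szepesvári, we call (1) *exact* if $\alpha'=1$. We call it *fast* if $\varepsilon_n=O(n^{-1/2})$.

Our first goal is to find the smallest $\alpha'$ that permits $\varepsilon_n\to0$. In the on-policy case it is $1/\sqrt{1-\gamma^2}$, and this constant itself can be attained with a fast rate. In particular, exact inequalities are impossible.

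Our second goal is to find the minimax loss when $A\theta=b$ has a solution of norm at most one. The answer depends on a measure $\beta$ of distribution shift, which equals $\gamma$ on-policy. When $C$ is known, the loss is $O(\sqrt{d/n})$ for every $\beta$. When it is unknown, the rates are as follows.

| Shift | Minimax loss with $C$ unknown |
|---|---|
| $\beta<1$ | $\min\{\sqrt{d/((1-\beta)n)},\ n^{-1/4}\}$ |
| $\beta=1$ | $n^{-1/4}$ |
| $\beta>1$ | $\min\{1,\ n^{-1/4}+\sqrt{\beta-1}\}$ |

Section 2 describes the value-estimation problem. Section 3 gives deterministic bounds for general linear systems. Section 4 applies them, states the matching lower bounds and discusses earlier work. Section 5 concludes. All proofs are in the appendix.

## 2. Value-estimation in Markov Reward Processes

Fix $\gamma\in(0,1)$. A *problem* consists of a known feature map $\phi:\mathcal X\to\mathbb R^d$ and the unknown law of a transition $(X,R,X')$. The state $X$ has law $\mu$, and the reward $R$ and next state $X'$ are drawn from a Markov Reward Process started at $X$. The problem is *on-policy* if $X'$ also has law $\mu$. Unless we say otherwise, the data are $n$ independent transitions. Put

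$$A=\mathbb E\big[\phi(X)(\phi(X)-\gamma\phi(X'))^\top\big],\qquad b=\mathbb E[\phi(X)R],\qquad C=\mathbb E\big[\phi(X)\phi(X)^\top\big],$$

and let $\hat A,\hat b,\hat C$ be the corresponding sample averages. LSTD (Bradtke and Barto, 1996) solves $\hat A\theta=\hat b$.

Let $W_\theta=\langle\theta,\phi\rangle$ and $(TW)(x)=\mathbb E[R+\gamma W(X')\mid X=x]$. The value function $V$ is the fixed point of $T$. Since $b-A\theta=\mathbb E[\phi(X)(TW_\theta-W_\theta)(X)]$, the loss $\mathcal L(\theta)$ is the $L^2(\mu)$-norm of the projection of the Bellman residual $TW_\theta-W_\theta$ onto the span of the features.

Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm.

**Assumption 2.1.** *We have $\|\phi(x)\|\le1$ for all $x$, $|R|\le1$, $C\succ0$, and*

$$\gamma^2\,\mathbb E\big[\phi(X')\phi(X')^\top\big]\preceq\beta^2C.\tag{2}$$

On-policy problems satisfy (2) with $\beta=\gamma$. With $\beta<1$, it is a low distribution shift condition of the kind used by Wang et al. (2020) and Perdomo et al. (2022). Let $\mathcal P(d,\beta)$ be the class of problems with at most $d$ features that satisfy Assumption 2.1. Let $\mathcal P_0(d,\beta)$ be the subclass in which $A\theta^*=b$ for some $\|\theta^*\|\le1$.

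Our benchmark is the case of known $C$. For any $\beta$,

$$\mathbb E\big[\|C^{-1/2}(\hat A-A)\|_F^2+\|C^{-1/2}(\hat b-b)\|^2\big]\le 5d/n.$$

Markov's inequality and Lemma 3.2 of Pires and Szepesvári (2012) then give (1) with probability $1-\delta$, where

$$\alpha'=1,\qquad\varepsilon_n=2\sqrt{5d/(n\delta)}.\tag{3}$$

Thus small eigenvalues of $C$ do no harm as long as $C$ is known.

## 3. Results

Nothing in this section is random. The matrices $A,\hat A$, the vectors $b,\hat b$ and the matrices $C\succ0$, $\hat C\succeq0$ are arbitrary, subject to one condition.

**Assumption 3.1.** $\|I-C^{-1/2}AC^{-1/2}\|\le\beta$.

In value estimation this follows from (2) by the Cauchy–Schwarz inequality. We write $\operatorname{sym}B=(B+B^\top)/2$ and, when $\beta<1$,

$$\alpha\doteq(1-\beta^2)^{-1/2}.$$

The first lemma compares the losses of two vectors through an inner product in which $C$ does not appear.

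**Lemma 3.2.** *Let Assumption 3.1 hold. For all $\theta,\theta'$, with $u=\theta'-\theta$,*

$$\mathcal L(\theta')^2+(1-\beta^2)\|u\|_C^2\le\mathcal L(\theta)^2+2\beta\mathcal L(\theta)\|u\|_C+2\langle A\theta'-b,u\rangle.\tag{4}$$

*If $\beta<1$, it follows that $\mathcal L(\theta')^2\le\alpha^2\mathcal L(\theta)^2+2\langle A\theta'-b,u\rangle$.*

We apply it to estimators that add a matrix $D$ to $\hat A$.

**Lemma 3.3.** *Let Assumption 3.1 hold. Let $D\succeq0$ satisfy $\operatorname{sym}(A-\hat A)\preceq D/2$ and $H\doteq(1-\beta^2)C+D\succ0$. Then $\hat A+D$ is invertible. Put*

$$\hat\theta=(\hat A+D)^{-1}\hat b,\qquad\xi(\theta)=\hat b-b-(\hat A-A+D)\theta.$$

*If $A\theta^*=b$, then $\mathcal L(\hat\theta)\le\|\xi(\theta^*)\|_{H^{-1}}$. If $\beta<1$, then*

$$\mathcal L(\hat\theta)\le\inf_\theta\big[\alpha\mathcal L(\theta)+\|\xi(\theta)\|_{H^{-1}}\big].$$

The norm of $\hat\theta$ does not enter these bounds. It remains to choose $D$.

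### 3.1. Regularizing with the square root of the covariance

The matrix $D$ must be large enough to dominate the symmetric part of the noise. For a fast rate it must also be small in the directions where $C$ is small. At noise level $\lambda$, the choice $\lambda I$ ensures only the first property, and $\lambda^2I$ only the second. The following estimator has both:

$$\hat\theta_\lambda\doteq\Big(\hat A+\lambda\,(\hat C+\lambda^2I)^{1/2}\Big)^{-1}\hat b.\tag{5}$$

With $S=(C+\lambda^2I)^{1/2}$, we measure the errors by

$$\Delta_\lambda\doteq\max\big\{\|S^{-1}(\hat A-A)\|,\ \|S^{-1}(\hat A-A)^\top\|,\ \|S^{-1}(\hat C-C)\|,\ \|S^{-1}(\hat b-b)\|\big\}.\tag{6}$$

**Theorem 3.4.** *Let Assumption 3.1 hold with $\beta<1$, and let $\lambda>0$ satisfy $\Delta_\lambda\le\lambda/3$. Then*

$$\mathcal L(\hat\theta_\lambda)\le\alpha\inf_\theta\Big[\mathcal L(\theta)+\lambda\big(\tfrac13+\tfrac32\|\theta\|\big)\Big].$$

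### 3.2. Regularizing with the identity

The remainder in Theorem 3.4 diverges as $\beta\to1$. Near that point the usual ridge estimator $\tilde\theta_\rho\doteq(\hat A+\rho I)^{-1}\hat b$ has the better guarantee.

**Theorem 3.5.** *Let Assumption 3.1 hold, and let $\rho>0$ satisfy $\|\hat A-A\|\le\rho/2$ and $\|\hat b-b\|\le\rho/4$. If $\beta<1$, then*

$$\mathcal L(\tilde\theta_\rho)\le\inf_\theta\Big[\alpha\mathcal L(\theta)+\sqrt\rho\,\big(\tfrac14+\tfrac32\|\theta\|\big)\Big].$$

*For any $\beta$, if $C\preceq I$, $\rho\ge2(\beta^2-1)$ and $A\theta^*=b$, then $\mathcal L(\tilde\theta_\rho)\le\sqrt{2\rho}\,\big(\tfrac14+\tfrac32\|\theta^*\|\big)$.*

## 4. Value-estimation in Markov Reward Processes: Results

We now combine these bounds with concentration inequalities. Fix $\delta\in(0,1)$ and put

$$\nu\doteq\sqrt{\frac{d+\ln(4/\delta)}{n}},\qquad\lambda=16\nu.$$

This tuning uses no knowledge of $C$, of $\beta$, or of the norm of a solution. An estimator is set to zero whenever the matrix it inverts is singular.

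**Theorem 4.1.** *Let $\beta<1$. For every problem in $\mathcal P(d,\beta)$ and every $n\ge1$, with probability at least $1-\delta$,*

$$\mathcal L(\hat\theta_\lambda)\le\frac1{\sqrt{1-\beta^2}}\ \inf_\theta\Big[\mathcal L(\theta)+\nu\,(6+24\|\theta\|)\Big].$$

Dependent data are handled by blocking. Suppose that the transitions form a stationary sequence with absolute regularity coefficients $m(\cdot)$, and that $k$ divides $n$. Each of the $k$ interleaved subsequences is within total variation distance $(n/k)m(k)$ of an independent sample (Yu, 1994). By convexity, $\Delta_\lambda$ is at most its largest value over these subsequences. The theorem therefore holds with $(n/k,\delta/k)$ in the definition of $\nu$, and with failure probability $\delta+n\,m(k)$.

Compared with (3), Theorem 4.1 multiplies both the leading constant and the remainder by $\alpha$. The next two theorems show that both factors are needed. The lower bounds apply to all estimators, including randomized ones that use the whole sample.

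**Theorem 4.2.** *For every $\gamma\in(0,1)$ and $n\ge1$ there are two on-policy problems, with three states and two features, that satisfy Assumption 2.1 and have the following property. Let $\alpha',\varepsilon\ge0$. If an estimator satisfies*

$$\mathcal L(\hat\theta)\le\alpha'\min_{\|\theta\|\le1}\mathcal L(\theta)+\varepsilon$$

*with probability at least $2/3$ in each of the two problems, then*

$$\varepsilon\ge\frac{(1-\gamma)^2}{8}\Big(\frac1{\sqrt{1-\gamma^2}}-\alpha'\Big).$$

So below the constant of Theorem 4.1 the remainder cannot tend to zero, while at that constant it is $O(n^{-1/2})$.

For the remainder itself, define

$$r_n(d,\beta)\doteq\begin{cases}\min\Big\{\sqrt{\dfrac{d}{(1-\beta)n}},\ n^{-1/4}\Big\},&\beta<1,\\[3mm]\min\big\{1,\ n^{-1/4}+\sqrt{\beta-1}\big\},&\beta\ge1.\end{cases}$$

**Theorem 4.3.** *There are universal constants $c_1,c_2>0$ such that the following hold for all $d\ge3$, $n\ge1$ and $\beta\ge\gamma$.*

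*(a) For each $\delta$ there is an estimator that, on every problem in $\mathcal P_0(d,\beta)$, satisfies $\mathcal L(\hat\theta)\le c_1\sqrt{\ln(4/\delta)}\;r_n(d,\beta)$ with probability at least $1-\delta$.*

*(b) For each estimator there is a problem in $\mathcal P_0(d,\beta)$ on which $\mathcal L(\hat\theta)\ge c_2\,\gamma\,r_n(d,\beta)$ with probability at least $1/7$. If $\beta=\gamma$, the problem can be taken on-policy and the factor $\gamma$ can be dropped.*

On-policy, not knowing $C$ thus has the effect of replacing $d$ by $d/(1-\gamma)$. Moreover, a bound that is free of both $\gamma$ and the spectrum of $C$ cannot be faster than $n^{-1/4}$, even with three features. This is not caused by large values: in $\mathcal P_0$ the temporal differences at $\theta^*$ are at most $3$ in absolute value, and (3) has no dependence on $\gamma$.

For $\beta>1$, some dependence on the spectrum is unavoidable. The next result identifies it for fixed $d$.

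**Proposition 4.4.** *(a) Let $\check\theta$ minimize $\|\hat A\theta-\hat b\|_M+\frac\lambda2\|\theta\|$, where $M=(\hat C+\lambda^2I)^{-1}$. For any $\beta$ and any problem in $\mathcal P_0(d,\beta)$ with $C\succeq\tau I$, with probability at least $1-\delta$,*

$$\mathcal L(\check\theta)\le3\big(\lambda+\lambda^2/\sqrt\tau\big).$$

*(b) Let $0<\tau\le\gamma^2/54$. For each estimator there is a problem in $\mathcal P_0(3,9/8)$ with $C\succeq\tau I$ on which $\mathcal L(\hat\theta)\ge c_3\gamma\min\{1,1/(n\sqrt\tau)\}$ with probability at least $1/7$. Here $c_3>0$ is universal.*

Part (a) is a routine application of the estimator of Pires and Szepesvári with a plug-in weight. Part (b) shows that its $1/(n\sqrt\tau)$ term cannot be improved. Part (a) also shows where the hard problems lie: the rate can exceed order $\nu$ only if the least eigenvalue of $C$ is below order $\nu^2$. Our lower bounds accordingly use problems that depend on $n$.

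Finally, the estimator (5) also competes with every linear approximation of the value function.

**Corollary 4.5.** *For every on-policy problem in $\mathcal P(d,\gamma)$, with probability at least $1-\delta$,*

$$\|W_{\hat\theta_\lambda}-V\|_{L^2(\mu)}\le\inf_\theta\Big[\frac{\|W_\theta-V\|_{L^2(\mu)}}{\sqrt{1-\gamma^2}}+\frac{\sqrt2\,\nu\,(6+24\|\theta\|)}{1-\gamma}\Big].$$

### 4.1. Related work

Let $\tau$ be the least eigenvalue of $C$. With the weight $M=I$, Pires and Szepesvári (2012) obtain an on-policy loss that scales as $1/\sqrt{n\tau}$. The bound of Lazaric et al. (2010) has the same dependence. Ghavamzadeh et al. (2011) avoid $\tau$ for Lasso-TD, with an $n^{-1/4}$ rate for the in-sample error. Antos et al. (2008) obtain an $n^{-1/4}$ rate off-policy. That does not conflict with Theorem 4.3, because their function class is uniformly bounded, whereas $\mathcal L$ projects onto the whole span.

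The closest later upper bounds concern $\|\hat\theta-\theta^*\|_C$. Duan et al. (2021) give sharp bounds for ridge-regularized kernel LSTD, under a boundedness condition on the eigenfunctions. Kobeissi and Berthier (2026) prove a fast on-policy rate for TD(0) that is free of $\tau$. Since $\mathcal L(\hat\theta)\le2\|\hat\theta-\theta^*\|_C$ on-policy, the existence of *some* fast, $\tau$-free on-policy rate follows from their work. However, any bound obtained through $\|\hat\theta-\theta^*\|_C$ pays $1/(1-\gamma)$ in its $n^{-1/2}$ term, because with one constant feature $\theta^*=\mathbb E[R]/(1-\gamma)$. Theorem 4.1 pays only the square root of this factor, which is optimal, and it holds against every comparator. Off-policy, Perdomo et al. (2022) and Amortila et al. (2026) bound value errors in terms of instance quantities that involve $A^{-1}$ or $\hat A^{-1}$.

The number $1/\sqrt{1-\gamma^2}$ is familiar as the approximation factor for the *value error* of the TD fixed point (Tsitsiklis and Van Roy, 1999). The optimality of such factors is studied by Mou et al. (2020) and Amortila et al. (2023). Their lower bounds rest on very large ambient spaces, on aliasing, or on missing coverage. Theorem 4.2 concerns a different loss, which is determined by the law of the data and vanishes at the TD fixed point, and its obstruction disappears once $C$ is revealed. We know of no earlier lower bound on the cost of an unknown weight in this problem.

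Several of our tools are standard:

- Lemma 3.2 is a variant of the fact that $I-K$ is cocoercive when $K$ is nonexpansive (Bauschke and Combettes, 2011).
- Adding a positive operator to a monotone equation is Lavrentiev regularization.
- Error measures like (6) come from the analysis of ridge regression (Caponnetto and De Vito, 2007).
- The square root of a second moment matrix appears as a preconditioner in AdaGrad (Duchi et al., 2011).
- Rare points of high leverage are a known source of lower bounds in regression (see Mourtada et al., 2021).

## 5. Conclusion and future work

Not knowing the weight matrix costs a factor of exactly $1/\sqrt{1-\gamma^2}$ in the on-policy leading constant. It costs the same factor, up to constants, in the fast rate. As the distribution shift passes through $\beta=1$, the minimax rate in fixed dimension changes from $n^{-1/2}$ to $n^{-1/4}$ and then to a constant. We leave three questions open.

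**Large solutions.** The rates are matched when the rewards and $\|\theta^*\|$ have a common bound. We have not determined the joint dependence on $d$, $\gamma$ and $\|\theta^*\|$ when the solution is much larger than the rewards.

**$\ell^1$-penalties.** Lemma 3.2 does not refer to a penalty norm, but the estimator (5) is Euclidean. It would be useful to find an analogue that keeps the optimal constant and has a fast rate for sparse comparators.

**Fast mixing.** The factor $d/(1-\gamma)$ in our lower bound is obtained from about $d/3$ groups of states that do not communicate. For rapidly mixing chains the price may be smaller.

## References

P. Amortila, A. Huang, A. Krishnamurthy, N. Jiang. A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030, 2026.

P. Amortila, N. Jiang, Cs. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023.

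A. Antos, Cs. Szepesvári, R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning* 71, 2008.

H. Bauschke, P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* 334, 2002.

S. Bradtke, A. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning* 22, 1996.

A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 2007.

Y. Duan, M. Wang, M. Wainwright. Optimal policy evaluation using kernel-based temporal difference methods. arXiv:2109.12002, 2021.

J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR* 12, 2011.

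M. Ghavamzadeh, A. Lazaric, R. Munos, M. Hoffman. Finite-sample analysis of Lasso-TD. *ICML*, 2011.

Z. Kobeissi, É. Berthier. Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967, 2026.

A. Lazaric, M. Ghavamzadeh, R. Munos. Finite-sample analysis of LSTD. *ICML*, 2010.

W. Mou, A. Pananjady, M. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299, 2020.

J. Mourtada, T. Vaškevičius, N. Zhivotovskiy. Distribution-free robust linear regression. *Math. Stat. Learn.* 4, 2021.

J. Perdomo, A. Krishnamurthy, P. Bartlett, S. Kakade. A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236, 2022.

B. Á. Pires, Cs. Szepesvári. Statistical linear estimation with penalized estimators: an application to reinforcement learning. *ICML*, 2012. arXiv:1206.6444.

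J. Tsitsiklis, B. Van Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Trans. Automat. Control* 44, 1999.

R. Wang, D. Foster, S. Kakade. What are the statistical limits of offline RL with linear function approximation? arXiv:2010.11895, 2020.

B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22, 1994.

## A. Proofs of the deterministic bounds

**Proof of Lemma 3.2.** Put $K=I-C^{-1/2}AC^{-1/2}$, $x=C^{1/2}u$, $e=C^{-1/2}(A\theta-b)$ and $e'=C^{-1/2}(A\theta'-b)$. Then $e'-x=e-Kx$, so

$$\|e'\|^2-2\langle e',x\rangle+\|x\|^2\le(\|e\|+\beta\|x\|)^2.$$

This is (4). If $\beta<1$, then $2\beta\|e\|\|x\|-(1-\beta^2)\|x\|^2\le\alpha^2\beta^2\|e\|^2$. The second claim follows because $1+\alpha^2\beta^2=\alpha^2$. ∎

**Proof of Lemma 3.3.** Let $G=\hat A-A+D$, so that $\operatorname{sym}G\succeq D/2$. Assumption 3.1 gives $\operatorname{sym}A\succeq(1-\beta)C$. Since $2(1-\beta)\ge1-\beta^2$, we get $2\operatorname{sym}(\hat A+D)\succeq H\succ0$. Hence $\hat A+D$ is invertible.

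Fix $\theta$, and write $u=\hat\theta-\theta$ and $\xi=\xi(\theta)$. From $(A+G)\hat\theta=\hat b$ we get $A\hat\theta-b=\xi-Gu$. Therefore

$$2\langle A\hat\theta-b,u\rangle\le2\langle\xi,u\rangle-\|u\|_D^2.\tag{7}$$

Substituting in (4) gives

$$\mathcal L(\hat\theta)^2\le\mathcal L(\theta)^2+2\beta\mathcal L(\theta)\|u\|_C+2\|\xi\|_{H^{-1}}\|u\|_H-\|u\|_H^2.$$

If $\mathcal L(\theta)=0$, the right side is at most $\|\xi\|_{H^{-1}}^2$. If $\beta<1$, then $\|u\|_C\le\alpha\|u\|_H$. Maximizing over $\|u\|_H$ then gives

$$\mathcal L(\hat\theta)^2\le\mathcal L(\theta)^2+\big(\alpha\beta\mathcal L(\theta)+\|\xi\|_{H^{-1}}\big)^2\le\big(\alpha\mathcal L(\theta)+\|\xi\|_{H^{-1}}\big)^2.\qquad∎$$

**Proof of Theorem 3.4.** Let $\hat S=(\hat C+\lambda^2I)^{1/2}$ and $D=\lambda\hat S$. Since $\|S^{-1}\|\le1/\lambda$, we have $\|S^{-1}(\hat C-C)S^{-1}\|\le1/3$. Thus

$$\tfrac23S^2\preceq\hat S^2\preceq\tfrac43S^2.\tag{8}$$

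This gives $\|S^{-1}\hat S\|\le\sqrt{4/3}$. By operator monotonicity of the square root, it also gives $S\preceq\sqrt{3/2}\,\hat S$.

Let $E=\operatorname{sym}(A-\hat A)$. The first two terms of (6) give $\|S^{-1}E\|\le\lambda/3$. The symmetric matrix $S^{-1/2}ES^{-1/2}$ is similar to $S^{-1}E$, so its eigenvalues are at most $\lambda/3$. Consequently

$$E\preceq\tfrac\lambda3S\preceq\tfrac\lambda3\sqrt{3/2}\,\hat S\preceq D/2.$$

Also $D\succeq\lambda^2I$, so $H\succeq(1-\beta^2)S^2$. Hence Lemma 3.3 applies, and $\|\xi(\theta)\|_{H^{-1}}\le\alpha\|S^{-1}\xi(\theta)\|$. Finally,

$$\|S^{-1}\xi(\theta)\|\le\tfrac\lambda3+\big(\tfrac\lambda3+\lambda\sqrt{4/3}\big)\|\theta\|\le\lambda\big(\tfrac13+\tfrac32\|\theta\|\big).\tag{9}$$

This proves the theorem. ∎

**Proof of Theorem 3.5.** Take $D=\rho I$. Then $\operatorname{sym}(A-\hat A)\preceq D/2$ and $\|\xi(\theta)\|\le\rho(\frac14+\frac32\|\theta\|)$. In the first case $H\succeq\rho I$, and in the second $H\succeq\frac\rho2I$. Apply Lemma 3.3. ∎

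## B. Proofs of the upper bounds of Section 4

We use the following inequality of Bousquet (2002). Let $Z_1,\dots,Z_n$ be i.i.d. Let $\mathcal F$ be a countable class of centered functions with $|f|\le U$ and $\mathbb Ef(Z_1)^2\le\sigma^2$. Then $F=\sup_{f\in\mathcal F}\frac1n\sum_if(Z_i)$ satisfies, with probability at least $1-e^{-\ell}$,

$$F\le\mathbb EF+\sqrt{\frac{2\ell(\sigma^2+2U\,\mathbb EF)}n}+\frac{U\ell}{3n}\le2\,\mathbb EF+\sigma\sqrt{\frac{2\ell}n}+\frac{4U\ell}{3n}.\tag{10}$$

**Lemma B.1.** *Consider a problem in $\mathcal P(d,\beta)$ and let $\lambda=16\nu$. Each of the first, third and fourth terms of (6) is at most $\lambda/3$ with probability at least $1-\delta/4$. If $\beta\le1$, the same holds for the second term.*

*Proof.* Write $\varphi=\phi(X)$ and $\psi=\gamma\phi(X')$. Each term has the form $F=\|\frac1n\sum_i(Z_i-\mathbb EZ)\|$ with $Z=S^{-1}vw^\top$. The four pairs $(v,w)$ are

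$$(\varphi,\ \varphi-\psi),\qquad\big(\tfrac12(\varphi-\psi),\ 2\varphi\big),\qquad(\varphi,\ \varphi),\qquad(\varphi,\ R).$$

In each case $\|v\|\le1$, $\|w\|\le2$ and $\mathbb E[vv^\top]\preceq C$. For the second pair, the last property uses (2) with $\beta\le1$.

Hence $\|Z\|\le2/\lambda$, and $\mathbb E(x^\top Zy)^2\le4$ for unit vectors $x,y$. Also $\mathbb E\|Z\|_F^2\le4\operatorname{tr}(S^{-2}C)\le4d$, so $\mathbb EF\le2\sqrt{d/n}$. Apply (10) to the functions $x^\top(Z-\mathbb EZ)y$, over a countable dense set of unit vectors, with $U=4/\lambda$, $\sigma=2$ and $\ell=\ln(4/\delta)$. This gives

$$F\le4\sqrt{d/n}+\sqrt{8\ell/n}+\frac{16\ell}{3n\lambda}\le\sqrt{24}\,\nu+\frac\nu3\le\frac\lambda3.\qquad∎$$

**Proof of Theorem 4.1.** Combine Lemma B.1, a union bound and Theorem 3.4. ∎

**Proof of Theorem 4.3(a).** For $\beta<1$, Theorem 4.1 gives $\mathcal L(\hat\theta_\lambda)\le30\nu/\sqrt{1-\beta}$.

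Next let $\ell=\ln(2/\delta)$ and $\rho_0=4(1+\sqrt{2\ell})/\sqrt n$. The summands of $\hat A$ have Frobenius norm at most $2$, and those of $\hat b$ have norm at most $1$. By the bounded differences inequality, with probability at least $1-\delta$ we have $\|\hat A-A\|\le\rho_0/2$ and $\|\hat b-b\|\le\rho_0/4$. Theorem 3.5 with $\rho=\max\{\rho_0,2(\beta^2-1)\}$ then gives $\mathcal L(\tilde\theta_\rho)\le\frac74\sqrt{2\rho}$.

For $\beta<1$, use whichever of these two estimators has the smaller bound. For $1\le\beta\le2$, use $\tilde\theta_\rho$. For $\beta>2$, use the zero vector, whose loss is at most $1$. ∎

**Proof of Proposition 4.4(a).** Work on the event that the first, third and fourth terms of (6) are at most $\lambda/3$. Then (8) holds, so $\|\hat S^{-1}(\hat A-A)\|$ and $\|\hat S^{-1}(\hat b-b)\|$ are at most $\lambda/2$. Since $M=\hat S^{-2}$, the argument of Pires and Szepesvári gives

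$$\|A\check\theta-b\|_M\le\|\hat A\check\theta-\hat b\|_M+\tfrac\lambda2(\|\check\theta\|+1)\le\|\hat A\theta^*-\hat b\|_M+\tfrac\lambda2(\|\theta^*\|+1)\le2\lambda.$$

By (8), $\hat S^2\preceq\frac43(1+\lambda^2/\tau)C$. Therefore $\mathcal L(\check\theta)\le2\sqrt{4/3}\,\lambda\,(1+\lambda/\sqrt\tau)$. ∎

**Proof of Corollary 4.5.** Work on the event $\Delta_\lambda\le\lambda/3$. Fix $\theta$, and let $u=\hat\theta_\lambda-\theta$ and $\varepsilon=\nu(6+24\|\theta\|)$. By (7), (9) and $D\succeq\lambda^2I$,

$$2\langle A\hat\theta_\lambda-b,u\rangle\le2\varepsilon(\|u\|_C+\lambda\|u\|)-\lambda^2\|u\|^2\le2\varepsilon\|u\|_C+\varepsilon^2.$$

Let $f=W_{\hat\theta_\lambda}-V$ and $z=\|f\|_{L^2(\mu)}$. The transition operator $P$ is nonexpansive on $L^2(\mu)$, and $\langle A\hat\theta_\lambda-b,u\rangle=\langle f-\gamma Pf,W_u\rangle_{L^2(\mu)}$. Thus $2\langle f,W_u\rangle_{L^2(\mu)}\le2(\gamma z+\varepsilon)\|u\|_C+\varepsilon^2$. Since $W_\theta-V=f-W_u$, it follows that

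$$\|W_\theta-V\|_{L^2(\mu)}^2\ge z^2-(\gamma z+\varepsilon)^2-\varepsilon^2\ge z^2-(\gamma z+\sqrt2\,\varepsilon)^2.$$

Put $z_0=\sqrt2\,\varepsilon/(1-\gamma)$. If $z\le z_0$, the claim holds. Otherwise the right side equals $(1-\gamma)(z-z_0)\big((1+\gamma)z+(1-\gamma)z_0\big)$, which is at least $(1-\gamma^2)(z-z_0)^2$. ∎

## C. Proofs of the lower bounds

Throughout this section, $p=1/(4n)$.

**Proof of Theorem 4.2.** Let $\zeta=\sqrt{1-\gamma^2}$, and choose $\vartheta$ with $\cos2\vartheta=\gamma$ and $\sin2\vartheta=\zeta$. There are two states $y=\pm1$, which move deterministically to $-y$, and an absorbing state $h$. The functions

$$f_1(y)=\cos\vartheta+y\sin\vartheta,\qquad f_2(y)=-\sin\vartheta+y\cos\vartheta$$

are orthonormal under the uniform law $\mu_0$ on $\{\pm1\}$, and $f_1^2+f_2^2=2$. The features and the deterministic rewards are

$$\phi(y)=\tfrac12\big(f_1(y),\,pf_2(y)\big),\quad R(y)=\tfrac\zeta2f_2(y),\qquad\phi(h)=(0,1),\quad R(h)=-\tfrac{(1-p)\zeta}4.$$

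Problem 0 draws $X$ from $\mu_0$. Problem 1 draws $X$ from $\mu_1=(1-p)\mu_0+p\delta_h$. Both laws are stationary, and Assumption 2.1 holds with $\beta=\gamma$. We index $\mathcal L$, $b$ and $C$ by the problem.

In problem 0 the features span $L^2(\mu_0)$, so $\mathcal L_0$ is the norm of the Bellman residual. In particular $\mathcal L_0(0)=\zeta/2$. We have $f_1(-y)=\gamma f_1(y)-\zeta f_2(y)$, so the residual at $\theta^\circ=(\gamma,0)$ is

$$\tfrac\zeta2f_2-\tfrac\gamma2\big(\zeta^2f_1+\gamma\zeta f_2\big)=\tfrac{\zeta^2}2(\zeta f_2-\gamma f_1).$$

Thus $\mathcal L_0(\theta^\circ)=\zeta^2/2$.

In problem 1, the reward at $h$ makes $b_1=0$, so $\mathcal L_1(0)=0$. Also $C_1\succeq\frac34C_0$. Assumption 3.1 gives, for every $\theta$,

$$\mathcal L_1(\theta)\ge(1-\gamma)\sqrt{3/4}\,\|\theta\|_{C_0},\qquad\mathcal L_0(\theta)\ge\zeta/2-2\|\theta\|_{C_0}.$$

Hence, for every $\theta$,

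$$\mathcal L_0(\theta)+\frac3{1-\gamma}\mathcal L_1(\theta)\ge\frac\zeta2.\tag{11}$$

The laws of the two samples are within total variation distance $np=1/4$. So in problem 0, with probability at least $\frac23+\frac23-\frac14-1>0$, we have both $\mathcal L_0(\hat\theta)\le\alpha'\zeta^2/2+\varepsilon$ and $\mathcal L_1(\hat\theta)\le\varepsilon$. By (11),

$$\frac{4\varepsilon}{1-\gamma}\ge\frac{\zeta^2}2\Big(\frac1\zeta-\alpha'\Big).$$

If $\alpha'\le1/\zeta$, the claim follows from $\zeta^2\ge1-\gamma$. Otherwise it is trivial. ∎

The remaining lower bounds come from one construction. Each of its blocks has two equations with small features that cannot both be satisfied by a vector of moderate norm. Rare states remove one of the two from the loss, and the sample does not reveal which.

**Lemma C.1.** *Let $\gamma\le\beta\le9/8$ and $s=\gamma/\beta$. Let $1\le k\le n$ be an integer, let $g,\eta\in(0,\frac14]$, and put $a=1-\beta+2g^2$. Suppose that $t>0$ satisfies*

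$$t\le\frac s{4\sqrt k},\qquad t|a|\le\frac14\sqrt{\frac kn},\qquad\eta gt\le p.\tag{12}$$

*Then for each estimator there is a problem in $\mathcal P_0(3k,\beta)$ with $C\succeq\frac{3s^2\eta^2}{8k}I$ on which $\mathcal L(\hat\theta)\ge gt/14$ with probability at least $1/7$. If $\beta=\gamma$, the problem is on-policy.*

*Proof.* In Steps 1–4 we define $A$ and $T$ with the number $\beta$ in place of $\gamma$. Step 5 converts the result to the discount factor $\gamma$.

*Step 1: the problems.* Let $q=1/k-p$, so that $\frac3{4k}\le q\le\frac1k$. There are $k$ blocks of states. Each block has three features, indexed by $0,+,-$, which vanish outside the block. A block consists of three groups:

- Four *common* states $(y_+,y_-)\in\{\pm1\}^2$. On these, $\phi_0=\frac12(1+gy_++gy_-)$ and $\phi_\sigma=\eta y_\sigma$ for $\sigma=\pm$.
- For each $\sigma=\pm$, a pair of *rare* states $(\sigma,z)$ with $z=\pm1$. On these, $\phi_\sigma=z$ and the other features vanish.

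The next state is uniform on the group of the current state.

The problems are indexed by $\omega\in\{\pm\}^k$. In block $j$, the law $\mu$ spreads mass $q$ uniformly over the common states and mass $p$ uniformly over the rare pair with $\sigma=-\omega_j$. This law is stationary. At a common state the reward is $\pm1$, with mean

$$\tfrac t2\,(\omega_ja+gy_+-gy_-).$$

This mean lies in $[-\frac12,\frac12]$ because $t\le\frac14$ and $|a|\le\frac98$. At $(\sigma,z)$ the reward is $-\sigma z\,q\eta gt/p$, which lies in $[-1,1]$ by (12). All feature vectors have norm at most $1$.

The matrices $A$ and $C$ are block diagonal. Within a block, the inequality $(x+y)^2\ge y^2/2-x^2$ gives

$$w^\top Cw\ge q\Big[\frac{w_0^2}4+\sum_\sigma\Big(\frac{gw_0}2+\eta w_\sigma\Big)^2\Big]\ge q\Big[\Big(\frac14-\frac{g^2}2\Big)w_0^2+\frac{\eta^2}2(w_+^2+w_-^2)\Big]\ge\frac{3\eta^2}{8k}\|w\|^2.$$

We can write $\mathcal L^2=\sum_j\mathcal L_j^2$, where $\mathcal L_j$ depends only on $\omega_j$ and on the $j$th block $(\theta_0,\theta_+,\theta_-)$ of $\theta$.

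*Step 2: consistency.* On the common states of block $j$, the Bellman residual is $v_0+v_+y_++v_-y_-$, where

$$v_0=\tfrac12\big(\omega_jta-(1-\beta)\theta_0\big),\qquad v_\sigma=\tfrac g2(\sigma t-\theta_0)-\eta\theta_\sigma.$$

At $(\sigma,z)$ it is $-z(\sigma q\eta gt/p+\theta_\sigma)$. Hence $(b-A\theta)_0=\frac q2(v_0+gv_++gv_-)$, and

$$\begin{aligned}(b-A\theta)_\sigma&=q\eta v_\sigma,&C_{\sigma\sigma}&=q\eta^2&&\text{if }\omega_j=\sigma,\\(b-A\theta)_\sigma&=q\eta(v_\sigma-\sigma gt)-p\theta_\sigma,\quad&C_{\sigma\sigma}&=q\eta^2+p\quad&&\text{if }\omega_j=-\sigma.\end{aligned}\tag{13}$$

At $(\theta_0,\theta_+,\theta_-)=(\omega_jt,0,0)$ we have $v_0=\omega_jtg^2$, $v_{\omega_j}=0$ and $v_{-\omega_j}=-\omega_jgt$. All three coordinates of $b-A\theta$ then vanish. So the system has a solution of norm $t\sqrt k\le s/4$.

*Step 3: separation.* We claim that every $\theta$ has $\mathcal L_j(\theta)\ge\sqrt q\,gt/4$ for at least one of the two values of $\omega_j$. By the Cauchy–Schwarz inequality,

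$$\mathcal L_j(\theta)\ge|(b-A\theta)_\sigma|/\sqrt{C_{\sigma\sigma}}.$$

Choose $\sigma$ with $\sigma\theta_0\le0$. If $|v_\sigma|\ge gt/4$, the first line of (13) proves the claim with $\omega_j=\sigma$. Otherwise

$$\eta\sigma\theta_\sigma=\tfrac g2(t-\sigma\theta_0)-\sigma v_\sigma\ge gt/4.$$

For $\omega_j=-\sigma$, the second line of (13) then gives $\sigma(b-A\theta)_\sigma\le-\frac{gt}{4\eta}(q\eta^2+p)$. Therefore $\mathcal L_j(\theta)\ge\frac{gt}{4\eta}\sqrt{q\eta^2+p}\ge\sqrt q\,gt/4$.

*Step 4: Assouad's argument.* Let $\omega$ and $\omega'$ differ only in coordinate $j$. We pass from one sample law to the other in two moves.

First, moving the mass $p$ to the other rare pair costs at most $np=1/4$ in total variation.

Second, we change the reward means on the common states of block $j$ by $t|a|$. Two $\pm1$ variables with means $m,m'\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $(m-m')^2/(1-m'^2)\le\frac43(m-m')^2$. The divergence between the samples is thus at most $\frac43nqt^2a^2\le\frac1{12}$. By Pinsker's inequality, this move costs less than $1/4$.

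The two sample laws are therefore within total variation distance $1/2$. By Step 3, the probabilities of $\{\mathcal L_j(\hat\theta)\ge\sqrt q\,gt/4\}$ in the problems $\omega$ and $\omega'$ sum to at least $1/2$. Let $N\le k$ be the number of blocks in which this event occurs. Averaging over $\omega$, some problem has $\mathbb EN\ge k/4$, and hence $\mathbb P(N\ge k/8)\ge1/7$. On that event,

$$\mathcal L(\hat\theta)^2\ge\frac k8\cdot\frac{qg^2t^2}{16}\ge\frac{3g^2t^2}{512}\ge\Big(\frac{gt}{14}\Big)^2.$$

*Step 5: the discount factor.* If $\beta=\gamma$, the proof is complete. Otherwise take two copies of the state space, with features $s\phi$ on the first and $\phi$ on the second. Draw $X$ in the first copy and $X'$ in the second, with the same laws and rewards as before.

Since $\gamma=s\beta$, the triple $(A,b,C)$ becomes $(s^2A,sb,s^2C)$, and (2) holds with equality. The new loss at $\theta$ is the old loss at $s\theta$, and the new solution has norm at most $1/4$. The data carry the same information as before, so the lower bound is unchanged. ∎

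**Proof of Theorem 4.3(b).** Take $\eta=p$, so that the last condition in (12) holds whenever $t\le1$.

Suppose first that $\beta\le1$. Put

$$k=\min\{\lfloor d/3\rfloor,\lfloor\sqrt n\rfloor\},\qquad m=\max\{1-\beta,\ k/\sqrt n\},\qquad g=\frac{\sqrt m}4,\qquad t=\frac{2s}{9m}\sqrt{\frac kn}.$$

Then $m\le1$. The first condition in (12) holds because $m\ge k/\sqrt n$, and the second because $0<a\le9m/8$. Moreover,

$$gt=\frac s{18}\sqrt{\frac k{nm}}=\frac s{18}\min\Big\{\sqrt{\frac k{(1-\beta)n}},\ n^{-1/4}\Big\},$$

where the first entry of the minimum is infinite if $\beta=1$. Either $k\ge d/5$ or $k\ge\sqrt n/2$. In both cases $gt\ge s\,r_n(d,\beta)/(18\sqrt5)$. Since $s\ge\gamma$, and $s=1$ when $\beta=\gamma$, Lemma C.1 gives the claim.

Now let $\beta>1$. The classes increase with $\beta$, so the case $\beta=1$ gives a lower bound of order $\gamma n^{-1/4}$. Next apply Lemma C.1 with $\beta'=\min\{\beta,9/8\}$ in place of $\beta$, and with $k=1$, $g=\sqrt{(\beta'-1)/2}$ and $t=s/4$. Here $a=0$ and $s\ge8\gamma/9$. This gives a lower bound of order $\gamma\min\{1,\sqrt{\beta-1}\}$. The larger of the two bounds is at least a constant multiple of $\gamma\,r_n(d,\beta)$. ∎

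**Proof of Proposition 4.4(b).** Apply Lemma C.1 with $\beta=9/8$, $k=1$ and $g=1/4$, so that $a=0$ and $s=8\gamma/9$. Take

$$\eta=\frac{\sqrt{8\tau/3}}s,\qquad t=\min\Big\{\frac s4,\ \frac1{n\eta}\Big\}.$$

The assumption $\tau\le\gamma^2/54$ gives $\eta\le1/4$. The conditions (12) hold, $C\succeq\tau I$, and $gt\ge\frac s{16}\min\{1,1/(n\sqrt\tau)\}$. ∎
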